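# Quantum query complexity of community detection: the Kesten–Stigum threshold and the non-backtracking spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query to a graph returns the neighbours of a vertex, and a quantum algorithm may make such queries in superposition. We study how many queries are needed to guess, better than by chance, whether two vertices of a sparse Stochastic Block Model lie in the same community. Let $\alpha$ be the mean degree and $\mu$ the modulus of the second eigenvalue of the model. If $\mu^2<\alpha$, linearly many queries are necessary. If $\mu^2>\alpha$, the optimal number of queries is $n^{\beta+o(1)}$, where $\beta=\log\alpha/\log(\alpha\mu^2)$. The results hold for any number of communities and use no hardness assumption. The Kesten–Stigum threshold is thus a proven computational transition, at which the query exponent jumps from $1$ to $1/2$.

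## 1 Introduction

In the Stochastic Block Model, each of $n$ vertices receives one of $r$ hidden types, and two vertices of types $i$ and $j$ are joined with probability $W_{ij}/n$. Suppose that all types have the same expected degree $\alpha>1$, and let $\mu$ be the modulus of the second eigenvalue of the expected adjacency matrix. Bordenave, Lelarge and Massoulié [9] proved that the non-backtracking spectrum of this graph consists of a bulk of radius at most $\sqrt\alpha+o(1)$ and finitely many outliers. An outlier of modulus $\mu$ appears when $\mu>\sqrt\alpha$, that is, above the Kesten–Stigum threshold.

That theorem describes one matrix. We show that the same two numbers govern all algorithms in a standard model of computation. The algorithm is quantum, it pays one unit for each access to the neighbours of a vertex, and all other operations are free. Its task is to compare the types of two given vertices.

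Informally, if we write $\mu=\alpha^s$, the number of queries needed is

$$
\Omega(n)\quad\text{if } s<\tfrac12,\qquad\qquad n^{\frac1{2s+1}+o(1)}\quad\text{if } s>\tfrac12 .
$$

In the second case we prove matching upper and lower bounds.

### Community detection

Decelle, Krzakala, Moore and Zdeborová [12] predicted that efficient detection is possible exactly above the Kesten–Stigum threshold. Algorithms reaching the threshold were given in [20, 22, 9, 2]. With enough communities, exhaustive search succeeds strictly below it [2, 6], so the predicted barrier is computational. The evidence for this barrier concerns restricted classes of methods, notably low-degree polynomials [18, 5, 25], or is conditional [13].

We do not prove hardness for polynomial time. We prove that the threshold is the exact boundary for quantum algorithms making $o(n)$ queries. To our knowledge, it had not been identified for general $r$ as the threshold of a model that restricts only the access to the graph.

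### Sublinear and quantum algorithms

Classical testing of cluster structure takes $n^{1/2+\Theta(\varepsilon)}$ queries when a small fraction $\varepsilon$ of the edges cross between clusters [11]. Ambainis, Childs and Liu [3] tested bipartiteness and expansion with about $n^{1/3}$ quantum queries, and nearly matching lower bounds were recently obtained by Kayal, Sen and Szabó [19]. This is the closest earlier work. It corresponds to the limit $s\to1$ of almost perfectly separated communities. Our lower bound is polynomially larger than $n^{1/3}$ for every $s<1$, and its exponent is optimal all the way to the threshold. A different question, the speed-up over known algorithms in hypergraph block models, is studied in [24].

Our algorithm grows two spheres classically and compares them, as in [1]. It uses them as seeds for a quantum spectral filter, an idea taken from Apers [4]. The filter is built from the Bethe Hessian [23], whose negative eigenvalues are studied in [21, 26, 14]. The bound below the threshold combines the polynomial method [7] with the two-replica computation of [5].

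### Non-backtracking walks on the Fourier graph

The main new argument is the lower bound above the threshold. The state of an algorithm is a function of the input graph, and its squared Fourier coefficients are the law of a random graph $H$. This is Zhandry's compressed oracle [27], in the version for product measures of [17].

We attach to $H$ the square root of the law of the types given the edges of $H$. This operation nearly intertwines the evolution on an Erdős–Rényi input with the evolution on a block model input. The error per query is about $\sqrt{\Sigma/n}$, where $\Sigma$ is the operator norm of the correlation matrix of the types. The errors add up as in the hybrid argument of [8].

If $H$ is a ball with $Q$ vertices, then $\Sigma\approx Q^{2s-1}$, and the equation $Q\sqrt{\Sigma/n}=1$ gives the exponent. We must show that no algorithm produces a larger $\Sigma$, although $H$ may contain polynomially many cycles. We do so by bounding the non-backtracking walk matrices of $H$.

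### Organization

Section 2 collects preliminaries and Section 3 states the results. Section 4 reduces the lower bound above the threshold to two propositions, which are proved in Sections 5 and 6. Section 7 gives the algorithm. Section 8 treats the regime below the threshold.

## 2 Preliminaries on non-backtracking walks and quantum queries

### 2.1 Non-backtracking walks

We identify a graph $F$ with its edge set. We write $V(F)$ for its set of non-isolated vertices and $\operatorname{rk}F$ for its cycle rank. It is *leafless* if no vertex has degree one. A *thread* is a path, possibly closed, whose inner vertices have degree two. A connected leafless graph that is not a cycle consists of at most $3(\operatorname{rk}F-1)$ threads joining at most $2(\operatorname{rk}F-1)$ vertices of degree at least three.

A walk is *non-backtracking* if consecutive edges are distinct. Let $N_k(x,y)$ count the non-backtracking walks with $k$ edges from $x$ to $y$. The first lemma is the usual superharmonic function argument from the theory of cogrowth.

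**Lemma 1.** *Suppose that $\sum_j\alpha^{-j/2}N_j$ converges, and that for each $b\le k$ at most $D\alpha^b$ non-backtracking walks of length $b$ start at any vertex. Then $\|N_k\|\le(k+1)D\alpha^{k/2}$.*

*Proof.* We may assume that the graph is connected. Fix a vertex $o$ and put $f(x)=\sum_j\alpha^{-j/2}N_j(o,x)>0$.

Concatenate a non-backtracking walk $\gamma$ from $o$ to $x$ with one of length $k$ from $x$ to $y$. After cancelling $b$ edges on each side of the junction, we obtain a non-backtracking walk $\gamma'$ from $o$ to $y$, with $|\gamma|=|\gamma'|-k+2b$. Given $\gamma'$ and $b$, the original pair is determined by the cancelled piece, for which there are at most $D\alpha^b$ choices. Hence $N_kf\le(k+1)D\alpha^{k/2}f$, and Schur's test applies. ∎

The next fact is classical [15].

**Lemma 2.** *A connected leafless graph has a closed non-backtracking walk that uses every edge exactly twice.*

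*Proof.* Choose a cyclic order of the edges at each vertex and thicken the graph to a surface. Its boundary circles are non-backtracking walks, which together use each edge twice. If there are several circles, then by connectedness some edge has different circles on its two sides. A half twist of that edge merges them. Repeat until one circle remains. ∎

The non-backtracking matrix $B$ is indexed by oriented edges, with $B_{(u,v),(x,y)}=\mathbf 1(v=x,\,y\ne u)$. If $A$ is the adjacency matrix, the Bethe Hessian is

$$
\mathcal B(z)=I-zA+z^2\operatorname{diag}(\deg v-1).
$$

The Ihara–Bass formula has the following consequence.

**Lemma 3** ([21, Lemma 5.4]). *For real $z$ with $0<|z|<1$, the number of negative eigenvalues of $\mathcal B(z)$ is at most the number of eigenvalues of $B$ of modulus larger than $1/|z|$, counted with multiplicity.*

### 2.2 Query algorithms

Let $G$ be a graph on $[n]$, and let $A_u\in\{0,1\}^n$ be row $u$ of its adjacency matrix. A *query* is the unitary

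$$
O_G|u,y,z\rangle=|u,y\oplus A_u,z\rangle ,
$$

where $z$ is a work register. Two such queries simulate a degree, neighbour or edge query. We write $P_u$ for the projection onto the value $u$ of the first register.

An algorithm with $Q$ queries starts from a fixed unit vector and alternates $Q$ queries with unitaries that do not depend on $G$. It then measures a projection $\Pi$, which gives a bit $Y$. This model includes classical randomness, adaptivity and intermediate measurements.

Since $P_uO_G$ depends only on $A_u$, the state $\psi(G)$ after at most $Q$ queries is a sum of functions that each depend on at most $Q$ rows.

The algorithm of Section 7 uses one standard tool. It combines the block encoding of sparse matrices and their polynomial transformation [16, Lemma 48 and Theorem 56] with amplitude estimation [10, Theorem 12].

**Proposition 4.** *Fix $d\geq1$. Let $S$ and $T$ be real matrices determined by $G$, with $S$ symmetric. Suppose that their entries are bounded by $d$, and that each row and column has at most $d$ non-zero entries and can be computed with $d$ classical queries. Let $g$ be a non-constant real polynomial with $|g|\le1/2$ on $[-d^2,d^2]$. Given a unit vector $x$ and $\eta\in(0,1)$, one can estimate $\|g(S)Tx\|$ to within $\eta$, with probability at least $1-1/n$, using $O(\eta^{-1}\deg g\,\log n)$ queries.*

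## 3 Main results

### 3.1 Stochastic Block Model

Fix $r\ge2$, a probability vector $\pi$ on $[r]$ and a symmetric $r\times r$ matrix $W$, both with positive entries. Assume that

$$
\sum_i\pi(i)W_{ij}=\alpha>1\qquad\text{for all }j\in[r].
$$

The types $\sigma_1,\dots,\sigma_n$ are independent with law $\pi$. Given the types, each pair $uv$ is an edge of $G$ independently with probability $W_{\sigma_u\sigma_v}/n$. We write $\mathbb P$ for this law, and $\mathbb P_0$ for the Erdős–Rényi law with edge probability $p=\alpha/n$.

The matrix $M_{ij}=\pi(i)W_{ij}$ has real eigenvalues with $\alpha=\mu_1>|\mu_2|\ge\dots\ge|\mu_r|$. There is an orthonormal basis $\phi_1=\mathbf 1,\phi_2,\dots,\phi_r$ of $\ell^2(\pi)$ such that $W=\sum_k\mu_k\phi_k\phi_k^*$. We set $\mu=|\mu_2|$.

The output $Y=1$ is read as the guess that vertices $1$ and $2$ have the same type. The *advantage* of the algorithm is

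$$
\operatorname{adv}=\sum_i\pi(i)\,\mathbb P(Y=1\mid\sigma_1=\sigma_2=i)-\mathbb P(Y=1)=\mathbb E[Y\kappa(\sigma_1,\sigma_2)],
$$

where

$$
\kappa(i,j)=\frac{\mathbf 1(i=j)}{\pi(i)}-1=\sum_{k\ge2}\phi_k(i)\phi_k(j).
$$

The algorithm may depend on $\pi$ and $W$.

### 3.2 The query complexity

When $\mu^2>\alpha$, define $s\in(1/2,1)$ and $\beta\in(1/3,1/2)$ by

$$
\mu=\alpha^s,\qquad \beta=\frac1{2s+1}=\frac{\log\alpha}{\log(\alpha\mu^2)} .
$$

**Theorem 5.** *Assume $\mu^2>\alpha$ and fix $\varepsilon>0$. For $n$ large, every algorithm with $Q\le n^{\beta-\varepsilon}$ queries satisfies, for all $i,j\in[r]$,*

$$
\big|\mathbb P(Y=1\mid\sigma_1=i,\sigma_2=j)-\mathbb P_0(Y=1)\big|\le n^{-\varepsilon/2}.
$$

*In particular its advantage tends to zero, and it cannot distinguish the block model from the Erdős–Rényi graph.*

**Theorem 6.** *Assume $\mu^2>\alpha$. There is an algorithm with $O(n^\beta\log^3n)$ queries whose advantage is bounded below by a positive constant for $n$ large.*

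**Theorem 7.** *Assume $\mu^2<\alpha$. There is $c>0$ such that every algorithm with at most $cn$ queries has advantage $O(n^{-1/2})$.*

The critical case $\mu^2=\alpha$ is not treated here.

The lower bounds also apply to the overlap used in [9]. Let $\hat\sigma$ be a labelling, determined by $G$ and a random seed, that can be evaluated at any vertex with $Q$ queries. After a random renumbering of the vertices, the test $\hat\sigma_1=\hat\sigma_2$ uses $2Q$ queries and has advantage

$$
\sum_{a\in[r]}\sum_{k\ge2}\mathbb E\Big(\frac1n\sum_v\mathbf 1(\hat\sigma_v=a)\phi_k(\sigma_v)\Big)^2+O(1/n).
$$

If this tends to zero, then the empirical law of $(\sigma_v,\hat\sigma_v)$ is asymptotically a product, and $\hat\sigma$ does not have positive overlap.

### 3.3 Notation

We put $\theta_k=\mu_k/\alpha$, $\theta=\mu/\alpha$, and

$$
K_{uv}=\frac{W_{\sigma_u\sigma_v}}{\alpha}=1+\sum_{k\ge2}\theta_k\phi_k(\sigma_u)\phi_k(\sigma_v).\tag{1}
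$$

These variables are bounded above and below by positive constants. The functions

$$
\chi_F=\prod_{e\in F}\frac{A_e-p}{\sqrt{p(1-p)}}
$$

form an orthonormal basis of $L^2(\mathbb P_0)$. The expansion of a function of $Q$ rows involves only graphs $F$ with a vertex cover of size at most $Q$.

The letters $c,C$ denote positive constants that may change from line to line. "With high probability" is abbreviated w.h.p.

## 4 Lower bound above the threshold: proof strategy for Theorem 5

In Sections 4–6 we fix a small $\delta>0$, to be chosen in terms of $\pi,W,\varepsilon$. We write $a\lesssim b$ if $a\le n^{C\delta}b$ for all large $n$, where $C$ depends only on $\pi$ and $W$. Constants that depend on $\delta$ are written $C_\delta$.

### 4.1 The Fourier graph

Give each pair $e$ a copy of $\mathbb C^2$. The tensor product has a basis $|H\rangle$ indexed by the graphs on $[n]$. Let $X_e=|1\rangle\langle0|-|0\rangle\langle1|$ act on the factor $e$, so that $e^{aX_e}|0\rangle=\cos a\,|0\rangle+\sin a\,|1\rangle$.

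Consider a law $\mathbb Q$ with independent edges of probabilities $\sin^2a_e$. To a state $\psi(G)$ we associate the unit vector

$$
\widehat\psi=e^{-\sum_ea_eX_e}\sum_G\sqrt{\mathbb Q(G)}\;\psi(G)\otimes|G\rangle .\tag{2}
$$

For the initial state $\psi^0$ this vector is $\psi^0\otimes|\emptyset\rangle$. For the final state, $\|\Pi\widehat\psi\|^2=\mathbb Q(Y=1)$. Put

$$
\mathcal O=\sum_HO_H\otimes|H\rangle\langle H|,\qquad \mathcal L=\sum_uP_u\otimes\sum_{v\ne u}a_{uv}X_{uv}.
$$

The operator $\mathcal O$ commutes with $P_u$, and on the range of $P_u$ it commutes with $X_e$ whenever $u\notin e$. A query therefore maps $\widehat\psi$ to $e^{-\mathcal L}\mathcal Oe^{\mathcal L}\widehat\psi$.

We may thus view the computation as a path indexed by $t\in[0,2Q]$. On each unit interval it follows the flow of the anti-Hermitian operator $\mathcal L$ or $-\mathcal L$. At integer times it undergoes a unitary of the form $\sum_HU_H\otimes|H\rangle\langle H|$, which does not depend on the angles $a_e$.

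Let $\Psi_t=\sum_H\Psi_t(H)\otimes|H\rangle$ be this path for $\mathbb P_0$, where all angles equal $a=\arcsin\sqrt p$. In this case $\widehat\psi(H)=\mathbb E_0[\psi\chi_H]$. The *Fourier graph* $H_t$ is the random graph with law $\|\Psi_t(H)\|^2$.

### 4.2 Typical graphs and their correlations

Set $\nu=\lfloor(1-\delta)\log_\alpha n\rfloor$. Call a graph $H$ *typical* if it has the following four properties, all of which pass to subgraphs.

* **(T1)** Its degrees are at most $\delta\log n$, and $|V(H)|\le n^\beta$.
* **(T2)** For $k\le\nu$, every ball of radius $k$ has at most $n^\delta\alpha^k$ vertices.
* **(T3)** For all $x,y$, the union of the non-backtracking walks of length at most $\nu$ from $x$ to $y$ has rank less than $j_0=\lceil6/\delta\rceil$.
* **(T4)** Every subgraph $F$ satisfies $|F|\le(1+\delta)|V(F)|+10$.

**Proposition 8.** *If $Q\le n^{\beta-\varepsilon}$ and $n$ is large, then for every $t$ the graph $H_t$ is typical with probability at least $1-n^{-3}$.*

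Typicality does not limit the cycles of $H$ enough, so we also use a cutoff. There is a constant $C_0\geq 2$ such that every connected leafless multigraph $F$ satisfies

$$
\Big|\mathbb E\prod_{e\in F}(K_e-1)\Big|\le C_0^{\operatorname{rk}F}\,\theta^{|F|}.\tag{3}
$$

Indeed, a cycle of length $m$ gives $\sum_{k\ge2}\theta_k^m$. Integrating over the inner vertices of a thread of length $m$ gives the kernel $\sum_{k\ge2}\theta_k^m\phi_k\phi_k^*$, whose entries are $O(\theta^m)$. The same argument proves (3) when one factor $K_{uv}-1$ is replaced by $\theta\phi_k(\sigma_u)\phi_k(\sigma_v)$ with $k\ge2$.

Put $w=C_0^\delta\theta$ and $\Lambda=n^{\beta(1-s)}$. We take $\delta$ small enough that $w<1$. Let $\Xi(H)$ be the sum of $w^{|F|}$ over the non-empty connected leafless subgraphs $F\subset H$ with at most $\log^2n$ edges. Define the increasing function

$$
\Phi(H)=\frac{\operatorname{rk}H}{\Lambda}+n^\delta\,\Xi(H).
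$$

Fix $i,j\in[r]$. Let $\mathbb E_{ij}$ denote expectation over the types given $\sigma_1=i,\sigma_2=j$, and set

$$
\eta_H=\bigg(\frac{\prod_{e\in H}K_e}{\mathbb E_{ij}\prod_{e\in H}K_e}\bigg)^{1/2},\qquad\langle f\rangle_H=\mathbb E_{ij}[f\eta_H^2].
$$

**Proposition 9.** *Let $H$ be typical with $\Phi(H)<1$. For all $k\ge2$, $x\in\mathbb C^n$ and $u\in[n]$,*

$$
\Big\langle\Big|\sum_vx_v\phi_k(\sigma_v)\Big|^2\Big\rangle_H\lesssim n^{1-2\beta}\|x\|^2,\tag{4}
$$

$$
\sum_{v:\,uv\notin H}\big(\Phi(H+uv)-\Phi(H)\big)^2\lesssim n^{1-2\beta}.\tag{5}
$$

### 4.3 Proof of Theorem 5

Add the tensor factor $L^2(\mathbb P_{ij})$ of functions of the types. Let $\Psi'_t$ and $\mathcal L'$ be the path and the generator for the angles $a'_e=\arcsin\sqrt{pK_e}$, which act on this factor by multiplication. Then

$$
\mathbb P(Y=1\mid\sigma_1=i,\sigma_2=j)=\|\Pi\Psi'_{2Q}\|^2,\qquad\mathbb P_0(Y=1)=\|\Pi\Psi_{2Q}\|^2 .
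$$

Put $\omega(H)=(1-\Phi(H))_+$ and $g_H=\omega(H)\eta_H$. Define

$$
(J\Psi)(H)=\Psi(H)\otimes g_H.
$$

The map $J$ is a contraction. It commutes with $\Pi$ and with the unitaries applied at integer times, and $J\Psi_0=\Psi'_0$. Since $\mathcal L'$ is anti-Hermitian, Duhamel's formula gives

$$
\|\Psi'_{2Q}-J\Psi_{2Q}\|\le\int_0^{2Q}\|(\mathcal L'J-J\mathcal L)\Psi_t\|\,dt.\tag{6}
$$

*Adding or removing one edge.* Fix $u$. For $uv\notin H$, let

$$
d^+_v(H)=a'_{uv}\,g_H-a\,g_{H+uv},\qquad d^-_v(H)=a'_{uv}\,g_{H+uv}-a\,g_H .
$$

We claim that, for all $x$,

$$
\sum_v\|d_v^+(H)\|^2\le\epsilon(H),\qquad\Big\|\sum_vx_vd_v^-(H)\Big\|^2\le\epsilon(H)\|x\|^2,\tag{7}
$$

where $\epsilon(H)=n^{-2\beta+C\delta}$ if $H$ is typical and $\epsilon(H)=C$ otherwise.

The second case follows from $\|d_v^\pm\|=O(n^{-1/2})$. If $\Phi(H)\ge1$, then all $d_v^\pm(H)$ vanish. So let $H$ be typical with $\Phi(H)<1$.

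Put $m_v=\langle K_{uv}\rangle_H$, so that $\eta_{H+uv}=\sqrt{K_{uv}/m_v}\,\eta_H$. Put also $b_v=\omega(H+uv)/\sqrt{m_v}$, which is bounded. Since $a'_{uv}=a\sqrt{K_{uv}}+O(n^{-3/2})$, we have, up to errors of norm $O(n^{-3/2})$,

$$
d_v^+=a\,(\omega(H)-b_v)\sqrt{K_{uv}}\;\eta_H,\qquad d_v^-=a\,\big[b_v(K_{uv}-1)+b_v-\omega(H)\big]\eta_H .\tag{8}
$$

These errors contribute $O(n^{-2})$ to $\epsilon(H)$. By (1) and (4),

$$
\Big\langle\Big|\sum_vx_v(K_{uv}-1)\Big|^2\Big\rangle_H\lesssim n^{1-2\beta}\|x\|^2.\tag{9}
$$

Taking $x_v=m_v-1$ and applying Jensen's inequality gives $\sum_v(m_v-1)^2\lesssim n^{1-2\beta}$. Together with (5), this yields

$$
\sum_v(b_v-\omega(H))^2\lesssim n^{1-2\beta}.
$$

As $a^2=O(1/n)$, the claim (7) follows from (8), (9) and the Cauchy–Schwarz inequality. By taking coordinates, its second part also holds when the $x_v$ are vectors.

*Summing the errors.* Write $\Psi^u=P_u\Psi_t$. Then $(\mathcal L'J-J\mathcal L)\Psi^u=R^+-R^-$, where

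$$
R^+(H)=\sum_{v:\,uv\in H}\Psi^u(H-uv)\otimes d_v^+(H-uv),\qquad R^-(H)=\sum_{v:\,uv\notin H}\Psi^u(H+uv)\otimes d_v^-(H).
$$

Apply Cauchy–Schwarz and the first part of (7) to $R^+$. Apply the second part of (7) to $R^-$, and use $\epsilon(H-uv)\le\epsilon(H)$. In both cases,

$$
\|R^\pm\|^2\le\sum_H(\deg_Hu+1)\,\epsilon(H)\,\|\Psi^u(H)\|^2 .
$$

The contributions of different $u$ are orthogonal. Hence (T1) and Proposition 8 give

$$
\|(\mathcal L'J-J\mathcal L)\Psi_t\|^2\lesssim n^{-2\beta}+n\cdot n^{-3}\lesssim n^{-2\beta}.
$$

The right side of (6) is therefore at most $e_n=n^{-\varepsilon+C\delta}$. Since $J$ is a contraction commuting with $\Pi$, we get $\|\Pi\Psi'_{2Q}\|\le\|\Pi\Psi_{2Q}\|+e_n$, and the same holds for $I-\Pi$. The two acceptance probabilities thus differ by at most $3e_n$. Choosing $\delta$ small proves the theorem. ∎

## 5 Proof of Proposition 8: local structure of the Fourier graph

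### 5.1 A first bound on subgraph probabilities

At any time, $\Psi_t=e^{b\mathcal L}\widehat\psi$ for some $b\in[0,1]$, where $\psi$ is the state just before or just after a query. In particular $H_t$ has a vertex cover of size at most $Q+1$.

Let $\tau_e^1$ and $\tau_e^0$ act on functions of $G$ by setting $A_e$ to $1$ and to $0$, and let $\nabla_F=\prod_{e\in F}(\tau_e^1-\tau_e^0)$. We have

$$
\sum_{H\supset F}\|\widehat\psi(H)\|^2=(p(1-p))^{|F|}\,\mathbb E_0\|\nabla_F\psi\|^2.\tag{10}
$$

On the range of $P_u$, the vector $\Psi_t$ is given by (2), except that the factors $e\ni u$ are rotated by $-\tilde a$ instead of $-a$, where $\tilde a=(1-b)a$. Taking the component $|1\rangle$ in such a factor applies to $\psi$ the operator

$$
\cos\tilde a\,\sin a\,\Big(\tau_e^1-\frac{\tan\tilde a}{\tan a}\,\tau_e^0\Big).
$$

Let $\nabla_F^u$ be $\nabla_F$ with the coefficient $\tan\tilde a/\tan a\in[0,1]$ inserted for the edges containing $u$. Summing over $u$, we obtain

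$$
\Pr(F\subset H_t)\le p^{|F|}\Big(\mathbb E_0\|\nabla_F\psi\|^2+\sum_{u\in V(F)}\mathbb E_0\|\nabla^u_F\psi\|^2\Big).\tag{11}
$$

Since $\|\psi(G)\|=1$ for every $G$, it follows that

$$
\Pr(F\subset H_t)\le(1+2|F|)(4p)^{|F|}\le(12p)^{|F|}.\tag{12}
$$

In particular, the maximal degree $\Delta$ of $H_t$ satisfies

$$
\Pr(\Delta\ge d)\le n(12\alpha)^d/d!.\tag{13}
$$

### 5.2 A sharp bound for subdivisions

The constant lost per edge in (12) would change the exponent in Theorem 5. It can be removed along long threads, because the algorithm makes few queries.

**Lemma 10.** *Fix $D$. Let $F$ be a graph with $v$ vertices and $m\le D\log n$ edges that is a subdivision of a connected multigraph with at most $D$ edges. If $Q\le\sqrt n$, the expected number of embeddings of $F$ in $H_t$ is at most $n^{v-m+o(1)}\alpha^m$, uniformly in $F$, $t$ and the algorithm.*

*Proof.* Fix a vertex $u$ of $F$. By (11), it suffices to show that the sum of $\mathbb E_0\|\nabla_F^u\psi\|^2$ over all placements of $F$ in $[n]$ is at most $n^{v+o(1)}$. The argument covers $\nabla_F$ as well.

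Partition the edges of $F$ into $O(\sqrt{\log n})$ threads of length at most $\sqrt{\log n}$, with each edge at $u$ forming a thread by itself. For a thread $e_1,\dots,e_k$, expand $\prod_i(\tau^1_{e_i}-\tau^0_{e_i})$. Group the terms according to the first and last positions $i\le i'$ at which $\tau^0$ occurs, if there are any. This gives at most $k^2+1$ terms. In each of them the edges $e_i,e_{i'}$ are set to $0$, the edges strictly between them carry $\nabla$, and the other edges are set to $1$.

Multiplying over the threads, we write $\nabla_F^u$ as a sum of $n^{o(1)}$ terms

$$
c\,\tau^0_{F_0}\nabla_{F'}\tau^1_{F_1},\qquad|c|\le1 .
$$

Here $F'$ is a union of $q\ge0$ vertex-disjoint paths, each of length between $1$ and $\sqrt{\log n}$, and $F'$ shares no vertex with $F_1$.

Consider one term. Dropping $\tau^0_{F_0}$ costs a factor $(1-p)^{-|F_0|}=1+o(1)$ in the squared norm. Fix the placement of the vertices outside $F'$. This fixes $\psi'=\tau^1_{F_1}\psi$, which takes unit values and is a sum of functions of at most $Q$ rows.

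Let $H'$ have law $\|\widehat{\psi'}(H)\|^2$. It has a vertex cover of size at most $Q$, and its maximal degree $\Delta'$ satisfies (13). Hence it contains at most $(2Q)^q\Delta'^{\,|F'|}$ embeddings of $F'$, and $\mathbb E\Delta'^{\,|F'|}\le(C\log n)^{|F'|}$. By (10), the sum of $\mathbb E_0\|\nabla_{F'}\psi'\|^2$ over the placements of $F'$ is at most

$$
C\,p^{-|F'|}\Big(2Q\,(C\log n)^{\sqrt{\log n}}\Big)^q\le C\,n^{|F'|+q}=C\,n^{|V(F')|}.
$$

Each term thus contributes at most $Cn^v$, and the triangle inequality concludes the proof. ∎

### 5.3 Verification of (T1)–(T4)

Property (T1) fails with probability $O(n^{-4})$, by (13) and the bound on the vertex cover.

For (T2), let $q=\lceil12/\delta\rceil$. Suppose that a sphere of radius $k\le\nu$ has at least $n^{\delta/2}\alpha^k$ vertices. In a breadth-first tree, every $q$ of them span, together with the centre, a tree with at most $qk$ edges and at most $q+1$ leaves. This gives at least $c_\delta(n^{\delta/2}\alpha^k)^q$ such trees in $H_t$. They fall into $n^{o(1)}$ isomorphism classes, so by Lemma 10 their expected number is at most $n^{1+o(1)}\alpha^{qk}$. The event therefore has probability at most $n^{-5+o(1)}$. Summing over $k$ gives (T2).

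Suppose that (T3) fails for $x,y$. Start with a shortest path $F$ from $x$ to $y$. As long as $\operatorname{rk}F<j_0$, one of the walks in (T3) has an edge outside $F$. Follow that walk from its first such edge until it reaches $F$ or revisits a vertex, and add this piece to $F$. Because the walk is non-backtracking, the rank increases by exactly one. At most $\nu$ edges are added.

We end with a subdivision of a bounded multigraph, of rank $j_0$ and with at most $(j_0+1)\nu$ edges. By Lemma 10, the expected number of such subgraphs is at most

$$
n^{1-j_0+(j_0+1)(1-\delta)+o(1)}\le n^{-4}.
$$

Finally, put $m_v=\lfloor(1+\delta)v\rfloor+11$. By (12), the probability that (T1) holds and (T4) fails is at most

$$
\sum_{v\le\sqrt n}\binom nv\binom{v^2}{m_v}(12p)^{m_v}\le\sum_{v\le\sqrt n}C^{m_v}\Big(\frac vn\Big)^{\delta v+10}=O(n^{-5}).
$$

This proves Proposition 8. ∎

## 6 Proof of Proposition 9: norms of non-backtracking matrices

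This section is deterministic. We fix a typical $H$ with $\Phi(H)<1$, and $N_k$ refers to $H$. We have $\operatorname{rk}H<\Lambda$. Since $\Xi(H)<n^{-\delta}$, the girth of $H$ is at least $c\delta\log n$.

### 6.1 Counting walks

Fix $x,y$ and a spanning tree of the union in (T3). A non-backtracking walk from $x$ to $y$ in this union is determined by the sequence of oriented non-tree edges that it uses. There are fewer than $j_0$ such edges. By the girth bound, a walk of length at most $\nu$ uses each of them at most $C_\delta$ times. Hence

$$
N_k(x,y)\le C_\delta\qquad(k\le\nu).\tag{14}
$$

The *core* of $H$ is its largest leafless subgraph. Let $\mathcal K$ consist of the vertices of degree at least three in the core, together with one vertex from each component of the core that is a cycle. Then $H-\mathcal K$ is a forest, $|\mathcal K|\le2\Lambda$, and the core degrees of the vertices of $\mathcal K$ sum to at most $6\Lambda$.

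A non-backtracking walk between core vertices stays in the core. From a given start, such a walk of length $\nu$ has at most $2+2\Lambda+6\Lambda\nu$ possible endpoints, as one sees by considering its last visit to $\mathcal K$. Cutting a longer walk every $\nu$ steps and using (14), we get

$$
N_k(x,y)\le C_\delta\,(n^\delta\Lambda)^j\qquad(k\le(j+1)\nu).\tag{15}
$$

This extends from core vertices to all $x,y$, since the route to the core is unique.

Thus $N_k(x,y)\le C_\delta\rho^k$, where

$$
\rho=(n^\delta\Lambda)^{1/\nu}=\alpha^{\beta(1-s)+O(\delta)}.
$$

We have $w=\alpha^{-(1-s)+O(\delta)}$ and $\beta<1/2$. For small $\delta$ there is therefore a constant $\zeta<1$ with

$$
\rho<\sqrt\alpha,\qquad\rho^2w\le\zeta.\tag{16}
$$

By (T2), (14) and (16), Lemma 1 applies and gives

$$
\|N_k\|\lesssim\alpha^{k/2}\qquad(k\le\nu).\tag{17}
$$

### 6.2 Bound on the Green matrix

Set $\mathcal G=\sum_{k\ge0}(k+1)w^kN_k$. The next lemma is a version of the Kunze–Stein inequality on trees.

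**Lemma 11.** *For all vertices $x,y$,*

$$
\mathcal G(x,y)\lesssim1,\qquad\|\mathcal G(x,\cdot)\|^2\lesssim n^{1-2\beta},\qquad\|\mathcal G\|\lesssim n^{1-2\beta}.
$$

*Proof.* Isolated vertices contribute an identity block, so we restrict to $V(H)$. Let $\|\cdot\|_*$ be the operator norm from $\ell^{1/s}$ to $\ell^{1/(1-s)}$. We have $|V(H)|\le n^\beta$ and $\beta(2s-1)=1-2\beta$. By Hölder's inequality, all three claims follow from $\|\mathcal G\|_*\lesssim1$.

Riesz–Thorin interpolation between (14) and (17) gives $\|N_k\|_*\lesssim\alpha^{k(1-s)}=\theta^{-k}$ for $k\le\nu$. Hence

$$
\Big\|\sum_{k\le\nu}(k+1)w^kN_k\Big\|_*\lesssim1.\tag{18}
$$

For longer walks, we use that a matrix of size $m$ with entries in $[0,1]$ has $\|\cdot\|_*\le m^{2(1-s)}$.

Let $\mathcal G_0$ be the part of $\mathcal G$ coming from walks that avoid $\mathcal K$. These are paths in a forest. By (18),

$$
\|\mathcal G_0\|_*\lesssim1+w^\nu n^{2\beta(1-s)}\lesssim1+n^{(1-s)(2\beta-1)}\lesssim1 .
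$$

Let $\mathcal G_{\mathcal K}$ be the restriction of $\mathcal G$ to $\mathcal K\times\mathcal K$. Group the walks longer than $\nu$ according to the integer $j\ge1$ with $j\nu<k\le(j+1)\nu$, and apply (15). Since $n^\delta\Lambda w^\nu$ is a negative power of $n$, the term $j=1$ dominates. Thus

$$
\|\mathcal G_{\mathcal K}\|_*\lesssim1+\Lambda^{2(1-s)}\Lambda\,w^\nu\lesssim1+n^{\beta(1-s)(2-4s)}\lesssim1 .
$$

For $y\in\mathcal K$, let $D_k(x,y)$ count the non-backtracking walks of length $k$ from $x$ to $y$ that meet $\mathcal K$ only at their end. The row sums of $D_k$ are at most $2$. Its column sums are $\lesssim\min(\alpha^k,n^\beta)$ by (T1) and (T2). Its norm on $\ell^{1/(1-s)}$ is therefore $\lesssim\min(\alpha^k,n^\beta)^{1-s}$. It follows that $D=\sum_k(k+1)w^kD_k$ has norm $\lesssim1$ on that space.

Splitting a walk at its first and last visits to $\mathcal K$ gives the entrywise bound

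$$
\mathcal G\le\mathcal G_0+D\,\mathcal G_{\mathcal K}D^*.
$$

Hence $\|\mathcal G\|_*\lesssim1$. ∎

### 6.3 Leafless subgraphs

By Lemma 2, the number of connected leafless subgraphs of $H$ with $m$ edges is at most $\operatorname{tr}N_{2m}\le C_\delta n\rho^{2m}$. By (16) and the bound on $\Xi(H)$, the sum of $|F|^2w^{|F|}$ over all non-empty connected leafless $F\subset H$ is at most

$$
n^{-\delta}\log^4n+C_\delta\,n\sum_{m>\log^2n}m^2\zeta^m=o(1).
$$

Taking products over components, we get for every constant $C$

$$
\sum_{\emptyset\ne F\subset H\text{ leafless}}C^{\operatorname{comp}(F)}\,|F|^2\,w^{|F|}=o(1),\tag{19}
$$

where $\operatorname{comp}(F)$ is the number of components of $F$.

For $u\ne v$, add to $H$ a new edge $e$ joining $u$ and $v$, possibly parallel to an existing one. Let $\mathcal S(u,v)$ be the sum of $w^{|F|}$ over the connected leafless $F\subset H+e$ that contain $e$. Put $\mathcal S(u,u)=0$. Consider the maximal thread of such an $F$ through $e$. There are three cases.

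1. The graph $F$ is a cycle. These graphs contribute at most $\mathcal G(u,v)$.
2. Removing the thread leaves a non-empty leafless graph $F_0$. The thread consists of $e$ and of two paths joining $u$ and $v$ to vertices of $F_0$.
3. The thread is a cycle attached at a vertex of degree three. Then $F$ consists of $e$, a path from $u$ to $v$, a non-empty leafless graph $F_0$, and a second path joining a vertex of the first one to $F_0$. By (19) and the first bound of Lemma 11, these graphs contribute $\lesssim\mathcal G(u,v)$. The factor $k+1$ in $\mathcal G$ pays for the choice of the vertex.

Therefore

$$
\mathcal S(u,v)\lesssim\mathcal G(u,v)+\sum_{\emptyset\ne F_0\subset H\text{ leafless}}w^{|F_0|}\sum_{x,y\in V(F_0)}\mathcal G(u,x)\,\mathcal G(y,v).
$$

Lemma 11 and (19) now give

$$
\|\mathcal S\|\lesssim n^{1-2\beta},\qquad\sum_v\mathcal S(u,v)^2\lesssim n^{1-2\beta}.\tag{20}
$$

### 6.4 Proof of (4) and (5)

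We have $0\le\Xi(H+uv)-\Xi(H)\le\mathcal S(u,v)$. Adding $uv$ raises the rank by at most one, and only if $v\in V(H)$. Since $n^\beta/\Lambda^2=n^{1-2\beta}$, the bound (5) follows from (20).

For (4), we first leave $\sigma_1$ and $\sigma_2$ free. Expand

$$
\prod_{e\in H}K_e=\sum_{F\subset H}\prod_{e\in F}(K_e-1).
$$

The expectation of a term factorizes over the components of $F$, and it vanishes if $F$ has a leaf. By (T4), a connected leafless subgraph $F$ of $H$, or of $H$ with one added edge, has rank at most $\delta|F|+12$. For such graphs the bound (3) is at most $Cw^{|F|}$. Hence (19) gives, for $u\ne v$,

$$
\mathbb E\prod_{e\in H}K_e=1+o(1),\qquad\Big|\mathbb E\Big[\phi_k(\sigma_u)\phi_k(\sigma_v)\prod_{e\in H}K_e\Big]\Big|\le C\,\mathcal S(u,v).
$$

By (20), the bound (4) holds for the law proportional to $\prod_v\pi(\sigma_v)\prod_{e\in H}K_e$.

Changing $\sigma_1$ and $\sigma_2$ changes this weight by a factor at most $C^{2+\deg1+\deg2}$. By (T1), the event $\{\sigma_1=i,\sigma_2=j\}$ thus has probability at least $n^{-C\delta}$ under this law. Conditioning on it costs a factor $n^{C\delta}$, which proves (4). ∎

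## 7 The algorithm: proof of Theorem 6

### 7.1 The branching process

Consider the branching process whose root has a type of law $\pi$, and in which a particle of type $j$ has $\operatorname{Poi}(M_{ij})$ children of type $i$. Let $Z_t$ be the vector of type counts in generation $t$, and put $Z_{t,k}=\sum_i\phi_k(i)Z_t(i)$. Then

$$
\mathbb E[Z_{t+1,k}\mid Z_t]=\mu_kZ_{t,k},\qquad\mathbb EZ_{t+1,k}^2=\mu_k^2\,\mathbb EZ_{t,k}^2+\alpha^{t+1}.
$$

Let $\mathcal I=\{k:|\mu_k|=\mu\}$. For $k\in\mathcal I$, the martingale $\mu_k^{-t}Z_{t,k}$ converges in $L^2$ to a variable $\xi_k$ with

$$
\mathbb E[\xi_k\mid\text{the root has type }i]=\phi_k(i),\qquad h:=\mathbb E\xi_k^2=\frac1{1-\alpha/\mu^2}.\tag{21}
$$

For the other $k\ge2$, we have $\mu^{-t}Z_{t,k}\to0$ in $L^2$.

### 7.2 A filter of bounded Hilbert–Schmidt norm

Write $\varphi_k(v)=\phi_k(\sigma_v)$.

**Lemma 12.** *There are matrices $S,T$ and a polynomial $g$ of degree $O(\log n)$ that satisfy the hypotheses of Proposition 4 for a constant $d$, such that $\Theta=g(S)T$ satisfies w.h.p.*

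$$
\|\Theta\|_{\mathrm{HS}}\le C,\qquad\|\Theta\varphi_2\|^2\ge cn .
$$

*The construction commutes with renumbering of the vertices.*

*Proof.* Fix integers $L,\Delta$ and a real $z$. Let $P$ be the coordinate projection onto the vertices whose ball of radius $L$ contains only vertices of degree at most $\Delta$. Let $A^{(L)}$ be the indicator matrix of the pairs at distance $L$. Put

$$
S=P\,\mathcal B(z)\,P,\qquad T=\mu_2^{-L}PA^{(L)},\qquad f=T\varphi_2 .
$$

These matrices satisfy the hypotheses of Proposition 4. Moreover

$$
\frac1n\langle f,Sf\rangle=\frac1n\sum_v\Big[\big(1+z^2(\deg v-1)\big)f(v)^2-z\sum_{u\sim v}f(u)f(v)\Big]
$$

is the average of a bounded local function. It converges in probability to the expectation of that function on the branching process [9, Section 9].

We compute the limit $q(z)$ of this expectation as $\Delta\to\infty$ and then $L\to\infty$. By the Palm formula for Poisson variables, the expectation of a sum over the neighbours of the root is $\alpha$ times an expectation on two trees joined by an edge. Their root types have law $\pi(i)\pi(j)W_{ij}/\alpha$.

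Let $\xi,\xi'$ be the limits $\xi_2$ in these two trees. Then $\mathbb E\xi\xi'=\mu_2/\alpha$, and the values of $f$ at the two roots tend in $L^2$ to $\xi+\xi'/\mu_2$ and $\xi'+\xi/\mu_2$. Using $h=1+\alpha h/\mu^2$, we find

$$
q(z)=h-z\Big(\mu_2+\frac{1+2\alpha h}{\mu_2}\Big)+z^2(1+\alpha h).
$$

The function $t\mapsto q(t/\mu_2)$ vanishes at $t=1$, with derivative $\mu^{-2}-1<0$. Since $\mu^2>\alpha$, we can choose $z$ with $|z|<\alpha^{-1/2}$ and $q(z)<0$. We then choose $L$ and $\Delta$ so that $\langle f,Sf\rangle\le-cn$ w.h.p.

Now $\|S\|\le d^2$ and $\|f\|^2\le Cn$. So for a small constant $c'>0$, the projection of $f$ onto the eigenvalues of $S$ below $-c'$ has squared norm at least $c'n$.

By [9, Theorem 4], w.h.p. all but at most $r$ eigenvalues of $B$ have modulus at most $\sqrt\alpha+o(1)$. By Lemma 3, the matrix $\mathcal B(z)$ then has at most $r$ negative eigenvalues, and so does its compression $S$.

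Take $g$ of degree $O(\log n)$ with $|g|\le1/2$ on $[-d^2,d^2]$, $g\ge1/4$ on $[-d^2,-c']$ and $|g|\le1/n$ on $[0,d^2]$. It is provided by the polynomial approximation of the sign function [16, Lemma 25]. Both bounds follow. ∎

### 7.3 Two seed sets

Choose an even integer $\ell$ with $\alpha^\ell\asymp n^\beta$, and put $m=\lceil n^\beta\log n\rceil=o(\sqrt n)$. Query classically all vertices at distance less than $\ell$ from $1$ or $2$. If more than $m$ vertices are seen, stop and output $0$.

Otherwise let $U_1,U_2$ be the spheres of radius $\ell$ around $1$ and $2$. Delete the queried vertices, and enough random unseen vertices to leave exactly $n'=n-m$. Let $G'$ be the remaining graph, numbered at random.

**Lemma 13.** *Up to an error $o(1)$ in total variation, the following holds.*

* *The two explored neighbourhoods, with their types, are independent copies of the branching process up to generation $\ell$.*
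* *The graph $G'$, with its types, is a block model on $n'$ vertices that is independent of them.*
* *Given all this, $U_1$ and $U_2$ are uniform disjoint subsets of $[n']$ with the type counts $Z^1_\ell$ and $Z^2_\ell$.*

*Proof.* Reveal the type of each vertex when it is seen. While at most $m$ vertices have been seen, the unseen types are independent with law $\pi(i)(1+O(m/n))$. Hence the type counts of the new neighbours of a queried vertex are within $O(m/n)$ of their Poisson law. The probability of an additional edge to a seen vertex is also $O(m/n)$. The total error is $O(m^2/n)=o(1)$. The branching processes have expected size $O(\alpha^\ell)=o(m)$, so the exploration is stopped with probability $o(1)$.

Now condition on the exploration. Replacing the law of the unseen types by $\pi$ costs relative entropy $O(n(m/n)^2)=o(1)$. The pairs inside $G'$ have not been examined, and replacing their probabilities $W/n$ by $W/n'$ has the same cost. The at most $m$ prescribed types in $U_1\cup U_2$ shift the multinomial vector of type counts by $o(\sqrt n)$. By the local limit theorem, this changes its law by $o(1)$. Given the counts, the random numbering makes the types and the seed sets uniform. ∎

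### 7.4 Proof of Theorem 6

We work in the model of Lemma 13, with $\Theta$ built from $G'$. For $i=1,2$, the algorithm knows the vector

$$
x_i=\mathbf 1_{U_i}-\frac{|U_i|}{n'}\mathbf 1 .
$$

Condition on the two trees, on $G'$ and on its types. Each class has size $n'\pi(j)+O(\sqrt n)$ in probability. The covariance matrix of $x_i$ is then at most $C|U_i|/n$ times the identity. By Lemma 12, if $\bar x_i$ is the conditional mean of $x_i$, then in probability

$$
\|\Theta(x_i-\bar x_i)\|^2=O(\alpha^\ell/n)=o(\mu^{2\ell}/n).
$$

Since $Z^i_\ell(j)/\pi(j)=\sum_kZ^i_{\ell,k}\phi_k(j)$, we also have, in probability,

$$
\Big\|\bar x_i-\frac1{n'}\sum_{k\ge2}Z^i_{\ell,k}\,\varphi_k\Big\|=O(\alpha^\ell/n)=o(\mu^\ell/\sqrt n).
$$

As $\ell$ is even, Section 7.1 gives

$$
\frac{\sqrt n}{\mu^\ell}\,\Theta x_i-\sum_{k\in\mathcal I}\xi_k^i\,\frac{\Theta\varphi_k}{\sqrt n}\longrightarrow0\quad\text{in probability.}\tag{22}
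$$

Let $\Gamma_{kl}=\langle\Theta\varphi_k,\Theta\varphi_l\rangle/n$ for $k,l\in\mathcal I$. This Gram matrix is bounded and independent of the trees, and $\operatorname{tr}\Gamma\ge c$ w.h.p. By (22),

$$
R:=\frac n{\mu^{2\ell}}\langle\Theta x_1,\Theta x_2\rangle=R_0+o(1)\quad\text{in probability},\qquad R_0=\sum_{k,l\in\mathcal I}\Gamma_{kl}\,\xi_k^1\xi_l^2 .
$$

By (21), the variable $R_0$ is bounded in $L^2$ and

$$
\mathbb E[R_0\,\kappa(\sigma_1,\sigma_2)]=\mathbb E\operatorname{tr}\Gamma\ge c-o(1).
$$

This expectation stays above $c/2$ when $R_0$ is truncated to $[-D,D]$, for a large constant $D$.

We have $4\langle\Theta x_1,\Theta x_2\rangle=\|\Theta(x_1+x_2)\|^2-\|\Theta(x_1-x_2)\|^2$. Apply Proposition 4 to the normalized vectors $x_1\pm x_2$, with

$$
\eta=\frac{\mu^\ell}{\alpha^{\ell/2}\sqrt n\,\log n}\asymp\frac{n^{-\beta}}{\log n}.
$$

Since $\|x_1\pm x_2\|\le2\sqrt m$, both norms are estimated to within $o(\mu^\ell/\sqrt n)$. By (22) they are $O(\mu^\ell/\sqrt n)$ in probability, so we obtain $R$ up to an error $o(1)$ in probability. The cost is $O(n^\beta\log^3n)$ queries.

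Let $\widehat R$ be this estimate truncated to $[-D,D]$, and output $Y=1$ with probability $\frac12+\widehat R/(2D)$. Since $\mathbb E\kappa(\sigma_1,\sigma_2)=0$, the advantage is at least $c/(4D)-o(1)$. ∎

## 8 Below the threshold: proof of Theorem 7

The acceptance probability $\|\Pi\psi(G)\|^2$ lies in $[0,1]$ and is a sum of functions of at most $2Q$ rows. Expand it in the basis $\chi_F$, and put $\bar p=p/(1-p)$. By Parseval's identity and Cauchy–Schwarz,

$$
\operatorname{adv}^2\le\sum_Fb(F)^2,\qquad b(F)=\mathbb E[\kappa(\sigma_1,\sigma_2)\chi_F]=\bar p^{\,|F|/2}\,\mathbb E\Big[\kappa(\sigma_1,\sigma_2)\prod_{e\in F}(K_e-1)\Big].\tag{23}
$$

The sum runs over the graphs with a vertex cover of size at most $2Q$. We split it at $|F|=\gamma n$, for a small constant $\gamma>0$.

*Small graphs.* Let $\sigma'$ be an independent copy of $\sigma$. Let $\Omega$ be the vector with coordinates

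$$
\Omega_{kl}=\sum_u\phi_k(\sigma_u)\phi_l(\sigma'_u),\qquad k,l\ge2.
$$

Summing over all vertices $u_0,v_0,\dots,u_j,v_j$, with repetitions allowed, we have

$$
\sum\Big(\mathbb E\Big[\kappa(\sigma_{u_0},\sigma_{v_0})\prod_{i=1}^j(K_{u_iv_i}-1)\Big]\Big)^2=\mathbb E\Big[\|\Omega\|^2\Big(\sum_{k,l}\theta_k\theta_l\Omega_{kl}^2\Big)^j\Big]\le\theta^{2j}\,\mathbb E\|\Omega\|^{2j+2}.
$$

All terms on the left are non-negative. By symmetry, the left side is at least

$$
n(n-1)\,2^jj!\;\bar p^{\,-j}\sum_{|F|=j}b(F)^2.
$$

Fix constants with $\mu^2/\alpha<\lambda<\lambda'<1$. Since $n\bar p\,\theta^2\le\lambda$ for $n$ large,

$$
\sum_{|F|\le\gamma n}b(F)^2\le\frac1{n-1}\,\mathbb E\bigg[\frac{\|\Omega\|^2}n\sum_{j\le\gamma n}\frac1{j!}\Big(\frac{\lambda\|\Omega\|^2}{2n}\Big)^j\bigg].\tag{24}
$$

The vector $\Omega$ is a sum of $n$ independent bounded centred vectors with identity covariance. Bernstein's inequality, applied to a finite net of directions, gives $\eta>0$ such that

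$$
\mathbb P(\|\Omega\|\ge x)\le Ce^{-\lambda'x^2/(2n)}\qquad(0\le x\le\eta n).
$$

On the event $\|\Omega\|\le\eta n$, bound the inner sum in (24) by the exponential. This part of the expectation is $O(1)$. The complementary event has probability at most $Ce^{-\lambda'\eta^2n/2}$, and the integrand is always at most $Cn(C/\gamma)^{\gamma n}$. For $\gamma$ small, this part is exponentially small. Hence (24) is $O(1/n)$.

*Large graphs.* We have $b(F)^2\le C(C/n)^{|F|}$. At most $2^n(2Qn)^j/j!$ graphs with $j$ edges have a vertex cover of size at most $2Q$. The graphs with more than $\gamma n$ edges therefore contribute to (23) at most

$$
C\,2^n\sum_{j>\gamma n}\Big(\frac{CQ}{j}\Big)^j .
$$

This is $O(2^{-n})$ when $Q\le cn$, with $c$ small in terms of $\gamma$. Thus $\operatorname{adv}^2=O(1/n)$. ∎
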